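# Sample Complexity of Distributionally Robust Reinforcement Learning in Linear and Kernel MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributionally robust Markov decision process (MDP), an adversary may replace each transition distribution by any other in a divergence ball around it. The worst case is nonlinear in the nominal distribution, so existing guarantees for linear MDPs change the uncertainty set or assume that the function class is closed under robust backups. We determine the sample complexity of the unmodified problem with a generative model, assuming only that the nominal MDP is linear or kernel-based. Let $H$ be the effective horizon. For $\chi^2$ balls, an $\epsilon$-optimal policy requires $\tilde\Theta(dH^4/\epsilon^2)$ samples with $d$ features, and $\tilde\Theta((H^2/\epsilon)^{2+2d/\nu})$ samples with a Matérn kernel of smoothness $\nu$ in dimension $d$. More generally, for every law-invariant uncertainty set, the rate is determined by how much the adversary can amplify the probability of one event. Adaptive sampling is necessary: for $\chi^2$ balls, any design fixed in advance needs $\Omega(dH^8/\epsilon^4)$ samples.

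## 1 Introduction

Reinforcement learning (RL) policies are often trained in a simulator and then deployed in an environment that differs from it. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) model this gap. At every state-action pair, an adversary picks the next-state distribution from a ball around the nominal one, and the learner optimizes its worst-case performance. This is the standard, or $(s,a)$-rectangular, model.

How many simulator calls does it take to learn a near-optimal robust policy? In tabular MDPs this is well understood. For a $\chi^2$ ball of constant radius, the answer is $\tilde\Theta(|\mathcal S||\mathcal A|H^4/\epsilon^2)$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor (Shi et al., 2023). Without robustness, linear and kernel models of the transitions replace $|\mathcal S||\mathcal A|$ by an effective dimension (Jin et al., 2020; Yeh et al., 2023). To our knowledge, whether they do so in the standard robust model has remained open.

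The obstacle is that robust values leave the model class. If a rare failure has a probability $p(s,a)$ that is linear in the features, a $\chi^2$ adversary raises it to order $\sqrt{p(s,a)}$. This function is not linear, and it magnifies an error $e$ in $p$ to as much as $\sqrt e$. Work on robust linear MDPs therefore uses $d$-rectangular uncertainty sets, which perturb the latent factors and preserve linearity (Ma et al., 2022; Wang et al., 2024; Liu et al., 2024). Such sets give no protection against perturbations outside the span of the features.

### 1.1 Contributions

We consider a discounted robust MDP with a generative model. Only the nominal transitions are assumed to have structure.

- We introduce Tail-Ordered Value Iteration (TOVI) and bound its sample complexity for general kernels and law-invariant uncertainty sets. These include $\chi^2$, Cressie–Read, Kullback–Leibler (KL) and likelihood-ratio balls. TOVI builds its designs by scanning state-action pairs in order of an estimated quantile of the next value. One small design then estimates all tail probabilities of a given magnitude with low variance.

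- We prove matching lower bounds for linear and Matérn kernels. At a fixed discount factor they match for every uncertainty set, up to logarithmic factors and a constant rescaling of $\epsilon$. For the sets in Table 1 they also match in the horizon. In particular, $\chi^2$ robustness leaves the exponent of $1/\epsilon$ at $2$ in linear MDPs, but raises it from $2+d/\nu$ to $2+2d/\nu$ for Matérn kernels.

- We prove that the queries must be adaptive. For $\chi^2$ balls in linear MDPs, fixing them in advance squares the dependence on both $H$ and $1/\epsilon$.

In the linear case our upper bound contains a factor $\min\{d,\log|\mathcal S||\mathcal A|\}$, which we treat as logarithmic and do not match. The horizon dependence is not optimal for every uncertainty set; it is loose, for example, at radius zero. The running time is polynomial in the size of a net of the state-action space, which can be large.

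**Table 1.** Minimax sample complexities proved here, up to logarithmic factors, at a fixed radius. We write $k_*=k/(k-1)$.

| Uncertainty set | Linear, $d$ features | Matérn, smoothness $\nu$, dimension $d$ |
|---|---|---|
| Likelihood ratio (iterated CVaR) | $dH^4/\epsilon^2$ | $(H^2/\epsilon)^{2+d/\nu}$ |
| $\chi^2$ | $dH^4/\epsilon^2$ | $(H^2/\epsilon)^{2+2d/\nu}$ |
| Cressie–Read of order $k>1$ | $d\,(H^2/\epsilon)^{\max\{2,k_*\}}$ | $(H^2/\epsilon)^{\max\{2+d/\nu,\;k_*(1+d/\nu)\}}$ |
| KL | $d\exp(\Theta(H^2/\epsilon))$ | $\exp(\Theta(H^2/\epsilon))$ |

### 1.2 Related Work

Tabular robust MDPs with a generative model are studied by Yang et al. (2022), Shi et al. (2023) and Li et al. (2025), among others. Deng et al. (2025) treat iterated conditional value at risk (CVaR). The exponent $\max\{2,k_*\}$ was found by Duchi and Namkoong (2021) for robust optimization with a single distribution.

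With function approximation, one approach changes the uncertainty set, as in the $d$-rectangular works above and in Zhou et al. (2023). A second assumes closure under the robust Bellman operator (Panaganti et al., 2022; Lam et al., 2023), which a linear nominal model does not imply. A third restricts the dependence on the next state, so that the whole transition distribution can be learned (Blanchet et al., 2023; Chen et al., 2024; Ramesh et al., 2024).

The closest of these is Ramesh et al. (2024). They consider a smooth mean function with additive Gaussian noise, sample it on a maximum-variance design, and obtain a $\chi^2$ bound that scales with $\epsilon^{-4}$. We allow arbitrary dependence on the next state, so the two models are not directly comparable.

Our nominal model includes that of Yeh et al. (2023), who proved the non-robust rate $\epsilon^{-2-d/\nu}$. We use their technique of choosing a design from kernel uncertainties and resampling it for every backup. Their design does not depend on the data, so by Theorem 4 it cannot attain our rates in general.

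Other ingredients also have precedents. Our threshold rule is a regularized form of that of Engel et al. (2004). Variance reduction with monotone iterates is due to Sidford et al. (2018). Chen et al. (2024) regress truncated values to estimate CVaR, Kitamura et al. (2023) use variance-dependent designs, and ladders of quantiles are standard in rare-event simulation (Au and Beck, 2001). The new steps are the quantile-ordered design and a variance reduction that applies to every law-invariant backup.

**Paper structure:** Section 2 gives the background and states the problem. Section 3 presents the algorithm and Section 4 the results. Section 5 outlines the analysis. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Robust Discounted Markov Decision Process

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ of any size, and a discount factor $\gamma\in(0,1)$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The cost $c:\mathcal Z\to[0,1]$ is known, and the nominal transition distribution $P(\cdot|z)$ is unknown.

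**Uncertainty sets:** For a bounded random variable $X\ge0$, let $q_X(u)=\inf\{t\ge0:\Pr(X>t)\le u\}$. A law-invariant uncertainty set is specified by a nonempty set $\mathcal L$ of nonincreasing probability densities on $(0,1)$. Its worst-case expectation is

$$R(X)=\sup_{\ell\in\mathcal L}\int_0^1\ell(u)\,q_X(u)\,du. \tag{1}$$

These are the law-invariant coherent risk measures of Kusuoka (2001), so our results also cover the corresponding nested risk criteria (Ruszczyński, 2010). Every ball $\{Q\ll P:\mathbb E_Pf(dQ/dP)\le\rho\}$ with convex $f$ and $f(1)=0$ has this form (Appendix A). Our examples are:

- the ball of order $k>1$, $\mathbb E_P(dQ/dP)^k\le1+\rho$, which is the $\chi^2$ ball when $k=2$;
- the likelihood-ratio ball $dQ/dP\le1/\tau$ with $\tau\in(0,1)$, which we count as order $k=\infty$, with $k_*=1$;
- the KL ball $\mathrm{KL}(Q\|P)\le\rho$.

**Definition 1.** The *amplification function* is $g(p)=\sup_{\ell\in\mathcal L}\int_0^p\ell(u)\,du$.

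Thus $g(p)$ is the worst-case probability of an event of nominal probability $p$. The function $g$ is nondecreasing, $g(p)/p$ is nonincreasing, and $p\le g(p)\le1$.

We assume that $g(p)\to0$ as $p\to0$. Otherwise no finite sample size suffices for small $\epsilon$ (Appendix B.3). It follows that $g$ is continuous. We write $g^{-1}(\theta)=\min\{p:g(p)=\theta\}$.

**Robust values:** Let $R_z(V)=R(V(s'))$ for $s'\sim P(\cdot|z)$. For a possibly randomized stationary policy $\pi$, define

$$\mathcal T^\pi V(s)=\sum_a\pi(a|s)\big[c(s,a)+\gamma R_{(s,a)}(V)\big],\qquad \mathcal TV(s)=\min_a\big[c(s,a)+\gamma R_{(s,a)}(V)\big].$$

Since $R$ is monotone and commutes with adding constants, both operators are monotone $\gamma$-contractions in the supremum norm. Their fixed points satisfy $0\le V^*\le V^\pi\le H$. A policy is *$\epsilon$-optimal* if $V^\pi\le V^*+\epsilon$ at every state.

### 2.2 RKHS and Kernel Ridge Regression

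Let $K$ be a known kernel on $\mathcal Z$ with $K(z,z)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space (RKHS), and let $\phi(z)=K(\cdot,z)$. We assume that $\phi(\mathcal Z)$ is totally bounded.

For a finite set $\mathcal U\subset\mathcal Z$ and $\lambda>0$, the kernel ridge regression uncertainty is

$$\Sigma^2_{\mathcal U}(z)=\min_{w\in\mathbb R^{\mathcal U}}\Big\|\phi(z)-\sum_{u\in\mathcal U}w_u\phi(u)\Big\|^2+\lambda^2\|w\|^2. \tag{2}$$

The minimizer is the usual weight vector $(K_{\mathcal U}+\lambda^2I)^{-1}k_{\mathcal U}(z)$, and the minimum is the usual posterior variance (see Vakili et al., 2021a).

**Effective dimension:** Let $D(\lambda)$ be the largest length of a sequence $u_1,u_2,\dots$ in $\mathcal Z$ such that $\Sigma_{\{u_1,\dots,u_{i-1}\}}(u_i)>\lambda$ for all $i$. Dividing (2) by $\lambda^2$ shows that $D$ is nonincreasing.

We consider two cases in detail. In the *linear case*, $\phi(z)\in\mathbb R^d$. In the *Matérn case*, $\mathcal Z$ is identified with a subset of $[0,1]^d$ and $K$ is a Matérn kernel of smoothness $\nu>0$. Constants in the Matérn case may depend on the kernel and on $d$.

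**Lemma 1.** For $\lambda\le1$, we have $D(\lambda)=O(d\log(2/\lambda))$ in the linear case and $D(\lambda)=O(\lambda^{-d/\nu}\log(2/\lambda))$ in the Matérn case.

### 2.3 Problem Formulation

The learner may query any $z\in\mathcal Z$ and receive an independent sample from $P(\cdot|z)$. Its sample complexity is the number of queries it uses to return an $\epsilon$-optimal policy with probability $1-\delta$.

**Assumption 1.** For a known $B\ge1$ and every measurable $h:\mathcal S\to[0,1]$, the function $Ph(z)=\mathbb E_{s'\sim P(\cdot|z)}h(s')$ satisfies $\|Ph\|_{\mathcal H_K}\le B$.

This holds in linear MDPs (Jin et al., 2020). It also holds when $\mathcal S$ has finite volume and the densities $P(s'|\cdot)$ have bounded RKHS norm (Yeh et al., 2023, Lemma 3). We assume nothing about the robust values or the adversary's transitions.

## 3 Tail-Ordered Value Iteration

The function $z\mapsto R_z(V)$ need not lie in the RKHS. It is, however, determined by the functions $P(V-t)_+$, $t\ge0$, which do. TOVI estimates these functions, with greater accuracy where the event $\{V>t\}$ is rare.

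**Parameters:** Let $\eta$ be the largest power of two that is at most $\epsilon/(24H^2)$. Set

$$\eta'=\frac1{16H},\qquad L=\lceil3H\rceil,\qquad E=\lceil\log_2(H/\epsilon)\rceil,\qquad G=\{0,H\eta,2H\eta,\dots,2H\}.$$

Let $p_j=2^{-j}$. For an accuracy $\xi\in\{\eta,\eta'\}$, define the number of levels and the tolerance at level $j$ by

$$J_\xi=\min\{j:g(p_j)\le\xi\},\qquad e_{\xi,j}=\frac{\xi\,p_j}{4J_\xi\,g(p_j)}\quad(0\le j<J_\xi).$$

Note that $e_{\xi,j}\le p_j/4$. We abbreviate $J=J_\eta$.

Fix a finite net $\mathcal N\subset\mathcal Z$ and a map $z\mapsto[z]\in\mathcal N$ with $\|\phi(z)-\phi([z])\|\le2^{-J}/B$. Let $\iota=\log(4E(L+1)J|\mathcal N||G|/\delta)$.

**Ordered design:** Given a priority function $t:\mathcal N\to\mathbb R$ and $\lambda>0$, start from $\mathcal U=\varnothing$ and scan $\mathcal N$ in nondecreasing order of priority. When $z$ is reached:

- If $\Sigma_{\mathcal U}(z)>\lambda$, add $z$ to $\mathcal U$ and let $w(z)$ put weight $1$ on $z$.
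- Otherwise, let $w(z)$ be the minimizer in (2) for the current $\mathcal U$.

Points added later receive weight zero in $w(z)$.

**Tail estimation:** Algorithm 1 takes functions $X:\mathcal S\to G$ and $Y$ with $Y\le X\le Y+\Delta$. It returns an upper confidence bound on $Ph_t$ for each $t\in G$, where

$$h_t=(X-t)_+-(Y-t)_+.$$

Its priority $t_j(z)$ is a threshold that $X(s')$ exceeds with probability at most about $p_j$.

> **Algorithm 1:** Tail$(X,Y,\Delta,\xi)$
>
> Set $t_0\equiv0$. For $j=0,\dots,J_\xi-1$:
>
> 1. Build the ordered design $(\mathcal U,w)$ with priority $t_j$ and $\lambda=e_{\xi,j}/(2B)$.
> 2. Draw $n=\lceil17\iota p_j/e_{\xi,j}^2\rceil$ new samples $s'_{u,1},\dots,s'_{u,n}$ at each $u\in\mathcal U$. For a function $h$, write $\hat P_jh(z)=\sum_uw_u(z)\frac1n\sum_ih(s'_{u,i})$.
> 3. For $z\in\mathcal N$, set $t_{j+1}(z)=\min\{t\in G:\ t\ge t_j(z),\ \hat P_j\mathbf 1_{\{X>t\}}(z)\le3p_j/4\}$.
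>
> Return $\Lambda(z,t)=\min_{j<J_\xi:\ t_j(z)\le t}\big(\hat P_jh_t(z)+\Delta e_{\xi,j}\big)_+$ for $z\in\mathcal N$ and $t\in G$.

Step 3 is always well defined, because $t=2H$ qualifies.

**Approximate robust backup:** Suppose that $W-\Delta\le V\le W$ for a reference function $W$. We combine an accurate table $\Lambda_0=\mathrm{Tail}(W,0,H,\eta)$ with a cheaper table $\Lambda_1=\mathrm{Tail}(V+\Delta,W,\Delta,\eta')$. For $z\in\mathcal N$ and $\beta\in[0,1]$, let

$$\bar T_z(\beta)=\min\Big\{\min_{t\in G}\big[\beta t+\Lambda_0(z,t)+\Lambda_1(z,t)\big],\ \ \min_{t\in G}\big[\beta t+\Lambda_0(z,t)\big]+\beta\Delta,\ \ 2\beta H\Big\}. \tag{3}$$

This function is concave, nondecreasing, piecewise linear, and zero at $\beta=0$. It therefore equals $\int_0^\beta q_{\bar X_z}(u)\,du$ for a finitely supported random variable $\bar X_z$. For $z\in\mathcal Z$, we estimate $R_z(V)$ by

$$\hat R_z=R(\bar X_{[z]})-\Delta+H\eta. \tag{4}$$

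Evaluating (4) is an ordinary tabular robust backup.

> **Algorithm 2:** TOVI
>
> Set $V\equiv H$ and let $\pi$ be any deterministic policy. For epochs $i=0,\dots,E-1$:
>
> 1. Set $\Delta=2^{-i}H$, $W=V$ and $\Lambda_0=\mathrm{Tail}(W,0,H,\eta)$.
> 2. Repeat $L$ times:
>    - Compute $\Lambda_1=\mathrm{Tail}(V+\Delta,W,\Delta,\eta')$ and $\hat Q(z)=c(z)+\gamma\hat R_z$.
>    - Let $V'(s)$ be the smallest element of $G$ that is at least $\min_a\hat Q(s,a)$.
>    - Wherever $V'(s)<V(s)$, set $V(s)=V'(s)$ and $\pi(s)=\arg\min_a\hat Q(s,a)$.
>
> Return $\pi$.

Both $V$ and $\pi$ can be evaluated on demand from the stored tables.

## 4 Sample Complexity of TOVI

**Theorem 1.** Let Assumption 1 hold, and let $0<\epsilon\le\sqrt H$. With probability at least $1-\delta$, TOVI returns an $\epsilon$-optimal policy. The number of samples it uses is

$$N=O\left(E\,\iota\,J^2\sum_{j=0}^{J-1}\frac{g(p_j)^2}{\eta^2p_j}\;D\!\left(\frac{\eta\,p_j}{8BJ\,g(p_j)}\right)\right).$$

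### 4.1 Explicit Sample Complexities

For $\alpha\ge0$ and $\theta\in(0,1]$, define

$$\Phi_\alpha(\theta)=\sup_{p:\ g(p)\ge\theta}\ p\left(\frac{g(p)}{\theta p}\right)^{2+\alpha}.$$

To interpret it, consider an event of probability $p$. For the backup to have relative error $\theta$, we estimate this probability to within $e=\theta p/g(p)$. That takes $p/e^2$ samples at each of about $e^{-\alpha}$ design points.

Below, $\tilde O$ hides factors that are polylogarithmic in $B$, $H$, $1/\delta$ and the displayed bound itself.

**Theorem 2.** Under the conditions of Theorem 1, let $\theta=\epsilon/(48H^2)$.

- In the linear case, $N=\tilde O\big(d\,\min\{d,\log(2|\mathcal Z|)\}\,\Phi_0(\theta)\big)$.
- In the Matérn case, $N=\tilde O\big(B^{d/\nu}\,\Phi_{d/\nu}(\theta)\big)$.

**Specific uncertainty sets:** For a ball of order $k$, we have $g(p)\asymp p^{1/k_*}$ (Appendix A). The expression in $\Phi_\alpha$ is then comparable to a power of $p$ on the range $\theta^{k_*}\lesssim p\le1$. Evaluating it at the two ends gives

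$$\Phi_\alpha(\theta)=O\big(\theta^{-\max\{2+\alpha,\ k_*(1+\alpha)\}}\big).$$

For the KL ball, $g(p)\ge\theta$ implies $p\ge e^{-(\rho+\log2)/\theta}$, so $\Phi_\alpha(\theta)\le e^{O(1/\theta)}$. These are the upper bounds in Table 1.

A total variation ball of radius $\rho\in(0,1)$ may leave the support of $P$. Its backup is $\rho\sup_sV(s)$ plus $1-\rho$ times the likelihood-ratio backup with $\tau=1-\rho$. The first term is known to the learner, and the second is estimated by (4). The upper bounds in the first row of Table 1 therefore hold for this ball too, with the same proof.

### 4.2 Optimality of the Sample Complexities

Let $(n_0,\alpha)=(d,0)$ in the linear case, where we take $d\ge10$. Let $(n_0,\alpha)=(1,d/\nu)$ in the Matérn case. In this section $\gamma\ge1/2$, and $B$ is at least a sufficiently large constant.

Call an algorithm *correct* if it returns an $\epsilon$-optimal policy with probability at least $3/4$ on every finite MDP that satisfies Assumption 1 in the case considered.

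**Theorem 3.** Suppose that a correct algorithm uses at most $N$ samples. Let $\theta=20\epsilon/H^2$.

1. For every uncertainty set and $\epsilon\le1/10$, we have $N=\Omega\big(n_0\Phi_\alpha(10\epsilon)\big)$.
2. For every uncertainty set and $\epsilon\le H/80$, we have $N=\Omega\big(n_0\,g^{-1}(\theta)^{-(1+\alpha)}\big)$.
3. For a fixed ball of order $k\in(1,\infty]$ and $\epsilon\le H/80$, we have $N=\Omega\big(n_0\,\theta^{-(2+\alpha)}\big)$.

Part 1 matches Theorem 2 at a fixed discount factor. For a ball of order $k$ we have $g^{-1}(\theta)=O(\theta^{k_*})$, and for the KL ball $g^{-1}(\theta)\le e^{-\rho/\theta}$. Parts 2 and 3 thus give all the lower bounds in Table 1.

For $\chi^2$ balls with $\rho\ge1$, the dependence on the radius is also tight. Here $\Phi_0(\theta)\le(1+\rho)/\theta^2$ and $g^{-1}(\theta)\le\theta^2/\rho$, so the sample complexity in the linear case is $\tilde\Theta(d\rho H^4/\epsilon^2)$.

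**Theorem 4.** Consider the linear case with $\epsilon\le H/80$. A correct algorithm that chooses its $N$ queries, possibly at random, before seeing any sample must have

$$N=\Omega\big(d\,/\,g^{-1}(40\epsilon/H^2)^2\big).$$

For the $\chi^2$ ball this is $\Omega(d\rho^2H^8/\epsilon^4)$.

## 5 Analysis

The upper bound rests on three lemmas, which are proved in Appendix C.

**One design for all thresholds:** To estimate $\Pr(X>t)$ with low variance, we should regress only on points where this probability is small. That set of points changes with $t$, and a separate design for each $t$ would cost a factor $|G|$. The sets are nested, however, and the ordered design serves all of them at once.

**Lemma 2.** The ordered design has $|\mathcal U|\le D(\lambda)$. For every $z\in\mathcal N$,

$$\|w(z)\|\le1,\qquad\Big\|\phi(z)-\sum_uw_u(z)\phi(u)\Big\|\le\lambda,$$

and $w_u(z)\ne0$ only if $t(u)\le t(z)$.

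**Error in the tail estimates:** The estimates at level $j$ locate the thresholds for level $j+1$. At those thresholds the variance is halved. Induction over the levels gives the following.

**Lemma 3.** Let $X:\mathcal S\to G$ and $Y\le X\le Y+\Delta$. With probability at least $1-4J_\xi|\mathcal N||G|e^{-\iota}$, the output of Tail$(X,Y,\Delta,\xi)$ satisfies, for all $z\in\mathcal N$ and $t\in G$:

- (a) $\Lambda(z,t)\ge Ph_t(z)$;
- (b) $\Lambda(z,t)\le Ph_t(z)+2\Delta e_{\xi,j}$ for every $j<J_\xi$ with $P(X>t\,|\,z)\le p_j$.

**Error in the robust backup:** The backup is nonlinear, so it cannot be split into a reference term and a correction. The functions $P(X-t)_+$ can be split in this way, and (3) converts bounds on them into bounds on the backup.

**Lemma 4.** Let $V,W:\mathcal S\to G\cap[0,H]$ and $\Delta\in G\cap(0,H]$ satisfy $W-\Delta\le V\le W$. If $\Lambda_0$ and $\Lambda_1$ satisfy (a) and (b), then for all $z\in\mathcal Z$,

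$$R_z(V)\le\hat R_z\le R_z(V)+5H\eta+2\Delta\eta'.$$

The error of the cheap table is proportional to the current error bound $\Delta$. Each epoch therefore halves $\Delta$ while computing only one accurate table.

## 6 Conclusion

With a generative model, standard robust MDPs can be learned under a linear or kernel assumption on the nominal transitions alone. The cost is governed by the amplification function and the effective dimension, and attaining it requires adaptive queries. Two questions remain open: the exact horizon dependence for general uncertainty sets, and whether the same rates are possible without scanning a net.

## Appendix A: Properties of the Uncertainty Sets

**Divergence balls have the form (1).** Let $\mathcal L$ consist of the nonincreasing densities with $\int_0^1f(\ell)\le\rho$. If $Q$ is in the ball, the decreasing rearrangement $\ell$ of $dQ/dP$ lies in $\mathcal L$. The Hardy–Littlewood inequality gives $\mathbb E_QX\le\int\ell q_X$.

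Conversely, take $\ell\in\mathcal L$ and let $U$ be uniform on $(0,1)$, so that $q_X(U)$ has the law of $X$. On $\{X=x\}$, define $dQ/dP=\mathbb E[\ell(U)\mid q_X(U)=x]$. By Jensen's inequality $Q$ is in the ball, and $\mathbb E_QX=\int\ell q_X$.

**Three identities.** Let $T_X(\beta)=\int_0^\beta q_X(u)\,du$. Since $q_X\le t+(q_X-t)_+$, we have

$$T_X(\beta)\le\beta t+\mathbb E(X-t)_+,\quad\text{with equality at }t=q_X(\beta) \tag{5}$$

(Rockafellar and Uryasev, 2000). This choice of $t$ satisfies $\Pr(X>t)\le\beta$, and it lies in $G$ if $X$ takes values in $G$.

Each $\ell\in\mathcal L$ can be written almost everywhere as $\ell(u)=\kappa((u,1])$ for a measure $\kappa$ on $(0,1]$. Put $\mu_\ell(d\beta)=\beta\,\kappa(d\beta)$. By Fubini's theorem,

$$\int\ell q_X=\int\frac{T_X(\beta)}\beta\,\mu_\ell(d\beta),\qquad\mu_\ell((0,p])\le\int\min(\beta,p)\,\kappa(d\beta)=\int_0^p\ell\le g(p). \tag{6}$$

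Finally, let $\psi_\ell(p)=\int_0^p\ell$. Fubini's theorem and the monotonicity of $\ell$ give

$$\int\ell q_X=\int_0^\infty\psi_\ell(\Pr(X>t))\,dt,\qquad|\psi_\ell(p)-\psi_\ell(p')|\le g(|p-p'|). \tag{7}$$

**Examples.** For the ball of order $k<\infty$, set $\tau=(1+\rho)^{-1/(k-1)}$. Hölder's inequality and the density $\mathbf 1_{(0,\tau)}/\tau$ give

$$g(p)\le(p/\tau)^{1/k_*},\qquad g(\tau)=1. \tag{8}$$

For the likelihood-ratio ball, $g(p)=\min(1,p/\tau)$, so (8) holds as well. For the KL ball, the data processing inequality gives $g(p)\log(1/p)\le\rho+\log2$.

For lower bounds on $g$, take $y\ge p$ and let $\ell$ equal $y/p$ on $(0,p)$ and $(1-y)/(1-p)$ on $(p,1)$. Then $\int\ell^k\le y^kp^{1-k}+1$ and $\int\ell\log\ell\le y\log(1/p)$. Together with $g(p)\ge p$, this gives

- $g(p)\ge\min(1,\rho^{1/k}p^{1/k_*})$ for the ball of order $k<\infty$;
- $g(p)\ge\min(1,\rho/\log(1/p))$ for the KL ball.

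## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

Since $\epsilon\le\sqrt H\le H$, we have $\eta'/\eta\ge H/\epsilon\ge1$, and hence $J_{\eta'}\le J$. In every epoch $\Delta=2^{-i}H>\epsilon>H\eta$, so $\Delta\in G$. By construction, $V$ takes values in $G\cap[0,H]$.

Say that a call to Tail *fails* if its input satisfies the hypotheses of Lemma 3 and its output violates (a) or (b). Every call uses new samples, so Lemma 3 applies conditionally on the past. There are $E(L+1)$ calls. By the choice of $\iota$, none fails with probability at least $1-\delta$. We work on this event.

**Correctness.** We prove two statements together by induction:

1. $V\ge\mathcal T^\pi V$ at all times. This implies $V\ge V^\pi\ge V^*$.
2. $W\le V^*+\Delta$ at the start of each epoch.

Both hold initially. Within an epoch $V$ only decreases, so they give $W-\Delta\le V^*\le V\le W$. Hence Lemmas 3 and 4 apply to the next update.

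Let $(V_+,\pi_+)$ be the result of that update, so that $V_+\le V$. At a state that changes, Lemma 4 gives

$$V_+(s)\ge\hat Q(s,\pi_+(s))\ge\mathcal T^{\pi_+}V(s)\ge\mathcal T^{\pi_+}V_+(s).$$

At any other state, $V_+(s)=V(s)\ge\mathcal T^\pi V(s)\ge\mathcal T^{\pi_+}V_+(s)$. This proves the first statement.

Rounding adds at most $H\eta$, so Lemma 4 also gives $V_+\le\mathcal TV+6H\eta+2\Delta\eta'$. By contraction, after $L$ updates,

$$\|V-V^*\|_\infty\le\gamma^L\Delta+H(6H\eta+2\Delta\eta')\le\frac\Delta8+\frac\epsilon4+\frac\Delta8\le\frac\Delta2.$$

This proves the second statement. After the last epoch, $V^\pi\le V\le V^*+2^{-E}H\le V^*+\epsilon$.

**Number of samples.** By Lemma 2, a call with accuracy $\xi$ uses at most

$$M_\xi=34\,\iota\sum_{j<J_\xi}\frac{p_j}{e_{\xi,j}^2}\,D\Big(\frac{e_{\xi,j}}{2B}\Big)$$

samples. For $j<J_{\eta'}$ we have $e_{\eta',j}\ge(H/\epsilon)e_{\eta,j}$. Since $D$ is nonincreasing, $M_{\eta'}\le(\epsilon/H)^2M_\eta\le M_\eta/H$. As $L\le4H$, the total is at most $E(M_\eta+LM_{\eta'})\le5EM_\eta$. Substituting $e_{\eta,j}$ gives the stated bound. ∎

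### B.2 Proof of Theorem 2

For $j<J$ we have $g(p_j)>\eta$. Taking $p=p_{J-1}$ and $p=1$ in the definition of $\Phi$ gives

$$\Phi_\alpha(\eta)\ge\Phi_0(\eta)\ge\max\{2^{J-1},\eta^{-2}\}.$$

So $J$, $E$, $\log|G|$ and $\log(B/e_{\eta,j})$ are all logarithmic factors.

In the linear case we can take $|\mathcal N|\le\min\{|\mathcal Z|,(3B2^J)^d\}$. In the Matérn case $\phi$ is Hölder continuous, so we can take $\log|\mathcal N|=O(J+\log B)$.

By Lemma 1, each term of the sum in Theorem 1 is $\tilde O(d\,\Phi_0(\eta))$ in the linear case and $\tilde O(B^{d/\nu}\Phi_{d/\nu}(\eta))$ in the Matérn case. Finally, $\eta\ge\epsilon/(48H^2)$ and $\Phi_\alpha$ is nonincreasing. ∎

### B.3 Proof of Theorem 3

We use the following lemma, proved in Appendix C.5.

**Lemma 5.** Let $0\le p<p'<1$ and $\theta=g(p')-g(p)$. Suppose that one of the following holds:

- $\theta>4\epsilon$;
- $\theta>16\epsilon/H^2$, and either $g(p')\le1/H$ or $g(p)\ge1-1/H$.

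Then every correct algorithm has $N=\Omega\big(n_0\,p'(1-p')/(p'-p)^{2+\alpha}\big)$.

The lemma does not use continuity of $g$. If $g(0+)>4\epsilon$, taking $p=0$ and $p'\to0$ shows that no finite $N$ suffices.

**Part 1.** Fix $r$ with $g(r)\ge10\epsilon$. Then $g(r/2)\ge g(r)/2\ge5\epsilon$. Let $n=\lfloor g(r/2)/(5\epsilon)\rfloor$, so that $n\ge1$ and $n\ge g(r)/(20\epsilon)$. The points $x_i=g^{-1}(5\epsilon i)$ satisfy $0=x_0<\dots<x_n\le r/2$.

Put $b=(1+\alpha)/(2+\alpha)\in[1/2,1)$. Some consecutive pair $(p,p')=(x_{i-1},x_i)$ has $p'^b-p^b\le(r/2)^b/n$. By concavity, $p'^b-p^b\ge\frac12p'^{\,b-1}(p'-p)$. Combining these inequalities and raising them to the power $2+\alpha$ gives

$$\frac{p'}{(p'-p)^{2+\alpha}}\ge\frac r2\Big(\frac nr\Big)^{2+\alpha}\ge2^{-3-\alpha}\,r\Big(\frac{g(r)}{10\epsilon r}\Big)^{2+\alpha}.$$

We have $g(p')-g(p)=5\epsilon$ and $p'\le1/2$. Apply Lemma 5 and take the supremum over $r$.

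**Part 2.** Here $\theta\le1/(4H)$. Apply Lemma 5 with $p=0$ and $p'=g^{-1}(\theta)\le\theta$.

**Part 3.** Take $p'=\tau$ and $p=g^{-1}(1-\theta)$. By (8), $p\ge\tau(1-\theta)^{k_*}\ge\tau(1-k_*\theta)$. Thus $p'-p\le k_*\tau\theta$ and $g(p)\ge1-1/H$. Lemma 5 gives the claim. ∎

### B.4 Proof of Theorem 4

Let $\theta=20\epsilon/H^2$ and $p=g^{-1}(2\theta)$. Then $2\theta\le1/(2H)$ and $p\le1/4$. Let $m=\lfloor(d-3)/5\rfloor$, $n=\lceil p^{-1/3}\rceil$ and $\mathcal Y=\{1/n,\dots,n/n\}^3$.

**Instances.** We use the first two-state MDP of Appendix C.5. It moves from a cost-free state $s_0$ to an absorbing state of cost $1$, with a failure probability that depends on the action. The actions are $a_0$ and the pairs $(b,y)\in\{1,\dots,m\}\times\mathcal Y$.

An instance is indexed by a pair $(b^*,y^*)$ and a bit $\sigma$. Its failure probabilities are:

- $g^{-1}(\theta)$ for $a_0$;
- $\sigma p+\|y-y^*\|^2/12$ for $(b^*,y)$;
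- $1/4$ for $(b,y)$ with $b\ne b^*$.

All of them are at most $1/2$.

The features have one indicator coordinate for each state, one for $(s_0,a_0)$, and five coordinates for each $b$. The five equal $(1,y,\|y\|^2)$ at $(s_0,(b,y))$ and are zero elsewhere. After division by $4$, all features have norm at most $1$. They do not depend on the instance. The failure probability is linear in them, with a coefficient vector of bounded norm, so Assumption 1 holds with an absolute constant $B$.

**A correct algorithm determines $\sigma$.** By (10), the value of a policy is an increasing function of its average amplified failure probability $\bar g$. The slope of this function is at least $H^2/8$ on $[0,1/H]$.

If $\sigma=0$, the best $\bar g$ is $0$, and $\pi(a_0|s_0)\ge1/2$ gives $\bar g\ge\theta/2$. If $\sigma=1$, the best $\bar g$ is $\theta$, and $\pi(a_0|s_0)<1/2$ gives $\bar g\ge3\theta/2$. In both cases the loss is at least $\theta H^2/16>\epsilon$.

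Hence, for every $(b^*,y^*)$, the laws of the data under $\sigma=0$ and $\sigma=1$ are at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

**Information per query.** Only queries of the form $(s_0,(b^*,y))$ contribute to the divergence. By (11), such a query contributes at most $2p$ if $y=y^*$, and at most $24p^2/\|y-y^*\|^2$ otherwise.

At most $26r^2$ integer points in $\mathbb Z^3$ have maximum norm $r\ge1$. Therefore $n^{-3}\sum_{y^*\ne y}\|y-y^*\|^{-2}\le26$. The contribution of any fixed query, averaged over $(b^*,y^*)$, is thus at most

$$\frac1m\Big(\frac{2p}{n^3}+624p^2\Big)\le\frac{626p^2}m.$$

The distribution of the queries does not depend on the instance, so $626Np^2/m\ge1/2$. ∎

## Appendix C: Proof of Lemmas

### C.1 Proof of Lemma 1

We use the projection argument of Vakili et al. (2021b). Suppose that every $\phi(z)$ lies within $\lambda/2$ of a subspace of dimension $r$. Let $\mathbf K$ be the Gram matrix of a sequence of length $m$ as in the definition of $D(\lambda)$. Taking Schur complements gives

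$$\det(I+\mathbf K/\lambda^2)=\prod_{i=1}^m\Big(1+\Sigma^2_{\{u_1,\dots,u_{i-1}\}}(u_i)/\lambda^2\Big)\ge2^m.$$

Projection onto the subspace splits $\mathbf K$ into two positive semidefinite matrices. The first has rank at most $r$ and trace at most $m$. The second has trace at most $m\lambda^2/4$. By concavity of $\log\det$,

$$m\log2\le r\log\Big(1+\frac m{r\lambda^2}\Big)+\frac m4.$$

Hence $m=O(r\log(2/\lambda))$.

In the linear case, take $r=d$. In the Matérn case, take the span of the features of a grid of spacing $\zeta$ in $[0,1]^d$. The distance from $\phi(z)$ to this span is the power function of the grid, which is $O(\zeta^\nu)$ uniformly in $z$ (Wu and Schaback, 1993). So $r=O(\lambda^{-d/\nu})$ suffices. ∎

### C.2 Proof of Lemma 2

Each added point has uncertainty above $\lambda$ given its predecessors, so $|\mathcal U|\le D(\lambda)$. If $z$ is added, then $\|w(z)\|=1$ and the residual is zero. Otherwise the two nonnegative terms in (2) sum to at most $\lambda^2$, which gives both inequalities. In either case, $w(z)$ is supported on points scanned no later than $z$. ∎

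### C.3 Proof of Lemma 3

Write $e_j=e_{\xi,j}$ and $F_z(t)=P(X>t\,|\,z)$. Consider the following statement.

> $(I_j)$ For all $z\in\mathcal N$, we have $F_z(t_j(z))\le2p_j$, and every $t\in G$ with $F_z(t)\le p_j$ satisfies $t\ge t_j(z)$.

Statement $(I_0)$ is immediate. Condition on the samples of earlier levels and suppose that $(I_j)$ holds. The design and weights of level $j$ are then fixed.

**Concentration at level $j$.** Fix $z\in\mathcal N$ and $t\in G$ with $t\ge t_j(z)$. Let $h$ be either $\mathbf 1_{\{X>t\}}$ or $h_t/\Delta$. In both cases $0\le h\le\mathbf 1_{\{X>t\}}$. By Assumption 1 and Lemma 2, the bias of $\hat P_jh(z)$ is

$$\Big|\Big\langle Ph,\ \phi(z)-\sum_uw_u(z)\phi(u)\Big\rangle\Big|\le B\lambda=\frac{e_j}2.$$

If $w_u(z)\ne0$, then $t_j(u)\le t_j(z)\le t$. Hence $P(h^2)(u)\le F_u(t)\le2p_j$. Since $\|w(z)\|\le1$, the centered estimate is a sum of independent terms bounded by $1/n$, with total variance at most $2p_j/n$.

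By Bernstein's inequality and $e_j\le p_j/4$, this sum exceeds $e_j/2$ in absolute value with probability at most

$$2\exp\Big(-\frac{ne_j^2}{16p_j+4e_j/3}\Big)\le2e^{-\iota}.$$

A union bound shows that, except with probability $4|\mathcal N||G|e^{-\iota}$,

$$|\hat P_jh(z)-Ph(z)|\le e_j\quad\text{for all such }z,t,h. \tag{9}$$

**Induction step.** Suppose that (9) holds. By Step 3 of Algorithm 1,

$$F_z(t_{j+1}(z))\le3p_j/4+e_j\le2p_{j+1}.$$

If $F_z(t)\le p_{j+1}$, then $t\ge t_j(z)$ by $(I_j)$. The estimate of $F_z(t)$ is then at most $p_j/2+p_j/4$, so $t\ge t_{j+1}(z)$. This proves $(I_{j+1})$.

With the stated probability, $(I_j)$ and (9) therefore hold at all levels. Every term in the minimum defining $\Lambda(z,t)$ is then at least $Ph_t(z)$, which proves (a). If $F_z(t)\le p_j$, then $(I_j)$ shows that level $j$ takes part in the minimum, and (9) gives (b). ∎

### C.4 Proof of Lemma 4

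Let $X=V+\Delta$, so that $W\le X\le W+\Delta\le2H$. First fix $z\in\mathcal N$, and regard $X$ and $W$ as random variables under $P(\cdot|z)$.

**Lower bound.** By (a), $\Lambda_0(z,t)\ge\mathbb E(W-t)_+$ and $\Lambda_0(z,t)+\Lambda_1(z,t)\ge\mathbb E(X-t)_+$. We also have $T_X(\beta)\le T_W(\beta)+\beta\Delta$ and $T_X(\beta)\le2\beta H$. By (5), all three terms in (3) are at least $T_X(\beta)$. Then (6) gives $R(\bar X_z)\ge R_z(X)$.

**Upper bound.** Let $\beta\in(p_{j+1},p_j]$. We bound $\bar T_z(\beta)-T_X(\beta)$ in three cases.

- If $j<J_{\eta'}$, use the first term of (3) with $t=q_X(\beta)$. Then $\Pr(W>t)\le\Pr(X>t)\le p_j$. By (b) and (5), the difference is at most $2He_{\eta,j}+2\Delta e_{\eta',j}$.
- If $J_{\eta'}\le j<J$, use the second term with $t=q_W(\beta)$. Since $T_W\le T_X$, the difference is at most $2He_{\eta,j}+\beta\Delta$.
- If $j\ge J$, the third term bounds the difference by $2\beta H$.

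Divide by $\beta$ and integrate against $\mu_\ell$. Using $1/\beta\le2/p_j$ and (6), we get, for every $\ell\in\mathcal L$,

$$\int\frac{\bar T_z(\beta)-T_X(\beta)}\beta\,\mu_\ell(d\beta)\le\sum_{j<J}\frac{4He_{\eta,j}\,g(p_j)}{p_j}+\sum_{j<J_{\eta'}}\frac{4\Delta e_{\eta',j}\,g(p_j)}{p_j}+\Delta g(p_{J_{\eta'}})+2Hg(p_J).$$

The four terms are at most $H\eta$, $\Delta\eta'$, $\Delta\eta'$ and $2H\eta$. Since $R_z(X)=R_z(V)+\Delta$, it follows that

$$0\le R(\bar X_z)-\Delta-R_z(V)\le3H\eta+2\Delta\eta'.$$

**Points outside the net.** For any $z\in\mathcal Z$, Assumption 1 applied to indicators gives $|P(V>t\,|\,z)-P(V>t\,|\,[z])|\le2^{-J}$. By (7), $|R_z(V)-R_{[z]}(V)|\le Hg(2^{-J})\le H\eta$. Combining this with (4) proves the lemma. ∎

### C.5 Proof of Lemma 5

**Two MDPs.** There are $m\ge8$ actions and two states, $s_0$ and an absorbing state $s_1$. Action $a$ has a parameter $r_a\in[0,1]$. For a policy $\pi$, put $\bar g=\sum_a\pi(a|s_0)g(r_a)$. By (1), a variable that equals $y$ with probability $r$ and $x\le y$ otherwise has worst-case expectation $x+g(r)(y-x)$.

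In the first MDP, $s_0$ has cost $0$, $s_1$ has cost $1$, and action $a$ moves to $s_1$ with probability $r_a$. Solving the fixed-point equation gives

$$V^\pi(s_0)=\frac{\gamma H\bar g}{1-\gamma+\gamma\bar g},\qquad\frac{dV^\pi(s_0)}{d\bar g}=\frac\gamma{(1-\gamma+\gamma\bar g)^2}. \tag{10}$$

This slope is always at least $1/2$. It is at least $H^2/8$ when $\bar g\le1/H$.

In the second MDP, $s_0$ has cost $1$, $s_1$ has cost $0$, and action $a$ stays at $s_0$ with probability $r_a$. Then $V^\pi(s_0)=1/(1-\gamma\bar g)$, whose slope is at least $H^2/8$ when $\bar g\ge1-1/H$. We use the second MDP under the hypothesis involving $g(p)\ge1-1/H$, and the first otherwise.

Instance $0$ has $r_a=p'$ for all $a$. Instance $i$ differs only in having $r_i=p$. In instance $i$, a policy with $\pi(i|s_0)\le1/2$ has $\bar g\ge g(p)+\theta/2$. It loses at least $\theta/4$ under the first hypothesis and at least $\theta H^2/16$ under the second. So it is not $\epsilon$-optimal.

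**Embedding.** For $h:\mathcal S\to[0,1]$, the function $Ph$ is a linear combination of the indicators of $\{s_0\}\times\mathcal A$, of $\{s_1\}\times\mathcal A$, and of the point $(s_0,i)$. The coefficients are at most $1$, $1$ and $p'-p$ in absolute value.

In the linear case, take $m=d-2$ and an orthonormal basis $v_0,\dots,v_{m+1}$. Set $\phi(s_0,a)=(v_0+v_a)/\sqrt2$ and $\phi(s_1,a)=v_{m+1}$. Assumption 1 then holds with $B=3$.

In the Matérn case, take $m=\lceil8(p'-p)^{-d/\nu}\rceil$. Place $\{s_0\}\times\mathcal A$ and $\{s_1\}\times\mathcal A$ on grids of spacing $\zeta\asymp m^{-1/d}$ inside two fixed disjoint closed cubes in $[0,1]^d$. The first two indicators are restrictions of fixed smooth functions of compact support. The third is the restriction of a smooth bump rescaled to radius $\zeta$.

On $\mathbb R^d$, the Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$. The rescaled bump therefore has norm $O(\zeta^{-\nu})=O(1/(p'-p))$. Restriction does not increase the norm, so Assumption 1 holds with a constant $B$.

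In both cases, $m=\Omega(n_0(p'-p)^{-\alpha})$.

**Change of measure.** Let $N_i$ be the number of queries at $(s_0,i)$, and let $n=\lfloor8N/m\rfloor$. Let $\mathcal E_i$ be the event that $N_i\le n$ and the returned policy has $\pi(i|s_0)\le1/2$.

In any run, at most $m/8$ actions have $N_i>n$, and at most one has $\pi(i|s_0)>1/2$. So some $i$ has $\Pr_0(\mathcal E_i)\ge3/4$. Correctness gives $\Pr_i(\mathcal E_i)\le1/4$.

Generate in advance an independent sequence of samples for each state-action pair. The event $\mathcal E_i$ depends on the sequence at $(s_0,i)$ only through its first $n$ entries. All other sequences have the same law in the two instances. Pinsker's inequality thus gives $n\,\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\ge1/2$. Since

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p'-p)^2}{p'(1-p')}, \tag{11}$$

we conclude that $N\ge mp'(1-p')/(16(p'-p)^2)$. ∎
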